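\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nci}{\mathrel{\not\!\perp\!\!\!\perp}}

\title{Learning LWF Chain Graphs: a Short Correctness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LWF chain graphs generalize both Bayesian networks and Markov networks.
Javidian, Valtorta and Jamshidi (2020) gave a PC-like algorithm and a stable
version of it. Their main theorem states that, under faithfulness, the output
is the pattern of the true graph. We prove this theorem in under a page,
directly from the definition of the moral graph. The proof needs no minimal
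separators, no analysis of active routes, and no induction or case distinction
on the length of a complex. We also treat the conservative and majority rule
variants and the order independence statements.
\end{abstract}

\section{Introduction}
A probabilistic graphical model records the conditional independencies of a
distribution in a graph. \textit{LWF chain graphs} (CGs), due to \citet{lw} and
\citet{f}, allow directed and undirected edges in the same model.
Independencies determine such a graph only up to its \textit{pattern}, so the
pattern is what a constraint-based learning algorithm should return.

Four such algorithms are relevant here: (1) the recovery algorithm of
\citet{s96,s97}, which examines all conditioning sets; (2) the decomposition
algorithm of \citet{mxg}, which orients an edge by adding one vertex to a known
separating set; (3) the PC-like algorithm of \citet{jvj}, which combines this
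rule with the adjacency search of \citet{sgs} and its stable form \citep{cm};
and (4) the algorithm of \citet{ms} for a much larger class of mixed graphs.
Our subject is the correctness of (3). The contributions are as follows.

\noindent\textbf{(1)} We give a short and complete proof of the main theorem of
\citet{jvj}, for both the original and the stable algorithm
(Theorem~\ref{t1}). All of it is in Appendix~\ref{A}, and it invokes no
outside result.

\noindent\textbf{(2)} We extend the proof to the conservative and majority rule
variants (Theorem~\ref{t3}). These search the adjacencies of one endpoint
only. Example~\ref{e1} shows that this calls for a step absent from the
original proof, and we supply that step.

\noindent\textbf{(3)} For completeness we prove the order independence
statements (Theorems~\ref{t2} and~\ref{t4}), following \citet{cm}. The last of
them requires a convention for conflicting orientations (Example~\ref{e2}).

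Theorems 1--4 are numbered as in \citet{jvj}. Section~\ref{eval} compares the
proofs and credits the ingredients.

\section{Definitions and Concepts}
Graphs have a finite vertex set $V$. Two distinct vertices are joined by at
most one edge, which is a \textit{line} $a-b$ or an \textit{arrow} $a\to b$. In
the latter case $b$ is a \textit{child} of $a$. The set of vertices adjacent to
$x$ in a graph $H$ is $ad_H(x)$. The \textit{skeleton} is obtained by turning
all arrows into lines. A \textit{complex} is an induced path
\[u\to w_1-\cdots-w_k\gets v,\qquad k\ge1,\]
and its two arrows are \textit{complex arrows}. The \textit{pattern} of a graph
is obtained by turning every arrow that is not a complex arrow into a line.

A path or cycle is \textit{descending} if each step follows a line or goes
forward along an arrow. A \textit{chain graph} is a graph in which no
descending cycle contains an arrow. Fix a chain graph $G$. Its \textit{chain
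components} are the connected components formed by its lines. The
\textit{boundary} $bd(x)$ consists of all $y$ with $y\to x$ or $y-x$. The set
$An(A)$ consists of $A$ and all vertices with a descending path to $A$.

We write $M(A)$ for the \textit{moral graph} of the subgraph induced by
$An(A)$. It is the undirected graph on $An(A)$ in which two vertices are joined
when they are adjacent in $G$, or when both have a child in the same chain
component contained in $An(A)$. A distribution is \textit{faithful} to $G$ if
its conditional independencies are exactly those given by separation in these
graphs. In particular, for distinct $u,v\notin S$,
\begin{equation}\label{faith}
u\ci v\mid S\iff
\text{every path from $u$ to $v$ in $M(\{u,v\}\cup S)$ meets $S$.}
\end{equation}

\section{PC4LWF: the PC-Like Algorithm for LWF CGs}
Algorithm~\ref{alg} restates the procedure of \citet{jvj}. In PC4LWF, the set
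$a(u)$ is the current adjacency set $ad_H(u)$. The ordered pairs may be visited
in any order. The last line refers to the pattern as defined above, so the
paths examined there must be induced, endpoints included.

\begin{algorithm}[ht]
\caption{The PC-like algorithm for LWF CGs}\label{alg}
$H\gets$ the complete undirected graph on $V$\;
\tcc{Skeleton recovery}
\For{$i\gets0$ \KwTo $|V|-2$}{
 \ForEach{ordered pair $(u,v)$ with $v\in a(u)$}{
  \If{$u\ci v\mid S$ for some $S\subseteq a(u)\setminus\{v\}$ of size $i$}{
   store $S_{uv}=S_{vu}=S$ and delete $u-v$ from $H$\;}}}
\tcc{Complex recovery}
$H^*\gets H$\;
\ForEach{ordered pair $(u,v)$ of distinct vertices nonadjacent in $H$}{
 \ForEach{line $u-w$ of $H^*$}{
  \If{$u\nci v\mid S_{uv}\cup\{w\}$}{replace $u-w$ by $u\to w$ in $H^*$\;}}}
\Return the pattern of $H^*$\;
\end{algorithm}

The proof rests on asking what happens to the moral graph when a vertex $w$
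adjacent to $u$ joins the conditioning set. If $w\in bd(u)$, the moral graph
does not change, so $u$ and $v$ stay separated. If $u\to w$ begins a complex
that ends at $v$, the moral graph acquires the edge $u-v$. Hence $H^*$ lies
between the pattern of $G$ and $G$ itself, and all such graphs have the same
pattern.

\section{Stable PC-Like Algorithm}\label{stable}
In the \textit{sample version} of an algorithm, independence queries are
answered by tests on a fixed data set. The answers may be wrong. We assume only
that each answer is determined by $\{u,v\}$ and $S$. Theorem~\ref{t1} is proved
in Appendix~\ref{A}, and the other theorems in Appendix~\ref{B}.

\subsection{Order Independent Skeleton Recovery}
The stable algorithm, SPC4LWF, is Algorithm~\ref{alg} with $a(u)$ frozen,
throughout level $i$, at the value of $ad_H(u)$ when that level began.

\begin{theorem}[Main theorem]\label{t1}
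Suppose that the distribution is faithful to an LWF CG $G$ and that all
independence queries are answered correctly. Then, for every ordering of the
variables, both PC4LWF and SPC4LWF return the pattern of $G$.
\end{theorem}

\begin{theorem}\label{t2}
The sample version of SPC4LWF finds the same skeleton for every ordering of the
variables.
\end{theorem}

\subsection{Order Independent Complex Recovery}
The conservative (CPC4LWF) and majority rule (MPC4LWF) variants, modeled on
\citet{rsz} and \citet{cm}, replace the single set $S_{uv}$ by a vote. Consider
a triple $(u,v,w)$ with $u,v$ distinct and nonadjacent in $H$ and with
$w\in ad_H(u)$. Let
\[\mathcal F_{uv}=\{S\subseteq ad_H(u): u\ci v\mid S\}.\]
If $\mathcal F_{uv}$ is empty, the triple is ambiguous and requests nothing.
Otherwise let $q$ be the percentage of $S\in\mathcal F_{uv}$ with
$u\ci v\mid S\cup\{w\}$. The triple \textit{requests} $u\to w$ if $q=0$ or
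$q<\alpha$, where $0\le\alpha\le100$ is fixed. The conservative variant is the
case $\alpha=0$. A line is oriented when some triple requests it, and then the
pattern is taken. A second threshold $\beta$ serves only to mark triples with
$\alpha<q<\beta$ as ambiguous. We regard such marks as annotations on the
output graph.

\begin{theorem}\label{t3}
Under the hypotheses of Theorem~\ref{t1}, CPC4LWF and MPC4LWF, stable or not,
return the pattern of $G$.
\end{theorem}

\begin{example}[A complex whose own triple is ambiguous]\label{e1}
Let $G$ have the arrows $u\to w\gets v$, $u\to a\to v$ and $a\gets b\to v$.
Every graph $M(\{u,v\}\cup S)$ contains the path $u-b-v$, which avoids
$ad_G(u)=\{a,w\}$. So $\mathcal F_{uv}$ is empty, and the complex arrow
$u\to w$ has to be requested by another triple, here $(u,b,w)$. In particular,
Theorem~\ref{t3} would fail if one ambiguous triple could veto an edge.
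\end{example}

\begin{theorem}\label{t4}
In the sample versions of stable CPC4LWF and stable MPC4LWF, the decision on
each triple is order independent. The whole output is order independent
provided that opposite requests are resolved without reference to the order,
for instance by keeping the line.
\end{theorem}

The proviso is not stated by \citet{jvj}. It is necessary, for the reason that
\citet{cm} identified in the case of DAGs.

\begin{example}[Opposite requests]\label{e2}
Let the tests on $\{a,b,c,d\}$ report the independencies of
$a\to b\gets h\to c\gets d$, with $h$ unobserved. The skeleton is $a-b-c-d$,
and the requests are $a\to b$, $c\to b$, $b\to c$ and $d\to c$. If the first
request for a line wins, the output is $a\to b\gets c-d$ or
$a-b\to c\gets d$, depending on the order.
\end{example}

\section{Evaluation}\label{eval}
We compare Appendix~\ref{A} with the closest earlier arguments.

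\textbf{(a)} \citet{jvj} recover the skeleton through a minimal separator
algorithm with two breadth-first searches. They then check complex arrows in
two cases, according to the length of the complex, and discuss the remaining
edges on an example. Here the separator is simply $bd(u)$, all complexes are
handled together, and the remaining edges are covered in general by
Lemmas~\ref{l2}(a) and~\ref{l3}.

\textbf{(b)} The orientation rule is due to \citet{mxg}, as is the plan of
showing that it creates only true arrows and finds all complex arrows. They
work with separation by routes, whose equivalence with \eqref{faith} is a
separate theorem. In the moral graph each half of the plan takes two or three
sentences.

\textbf{(c)} \citet{s96} proves his different algorithm correct by using both
separation criteria and an induction on the length of complexes. We take two
ideas from him: the childless endpoint in Lemma~\ref{l1} (from his Lemma~7.1)
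and the pair of facing arrows in Lemma~\ref{l3} (from his Lemma~7.4). The fact
in Lemma~\ref{l2}(b) also appears in his Lemmas~7.3 and~7.4, where it is proved
with active paths.

\textbf{(d)} The principle behind Lemma~\ref{l2}(a), that a vertex which
destroys a separation cannot be an ancestor of the vertices involved, is known
in other settings; see \citet{ch} and the inducing vertices of \citet{ms}.

In summary, the facts used for Theorem~\ref{t1} are not new. The simplification
is that each can be read directly from the definitions, and that together they
suffice. We know of no earlier source for the choice of the vertex $x$ in the
proof of Theorem~\ref{t3}.

\appendix
\section{Correctness of Algorithm~\ref{alg}}\label{A}
Assume the hypotheses of Theorem~\ref{t1}. Call $|An(\{x\})|$ the \textit{rank}
of $x$. Rank is constant along lines, and it increases strictly along arrows
because $G$ is a chain graph. A vertex of largest rank in $An(A)$ therefore has
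no child in $An(A)$, and so
\begin{equation}\label{top}
\text{a vertex $x$ of largest rank in $An(A)$ has neighbor set $bd(x)$ in $M(A)$.}
\end{equation}

\begin{lemma}\label{l1}
Skeleton recovery ends with $H$ equal to the skeleton of $G$.
\end{lemma}
\begin{proof}
By \eqref{faith}, no edge of $G$ is ever deleted. Hence $bd(u)\subseteq a(u)$
at all times, in both versions of the algorithm. Let $u,v$ be nonadjacent in
$G$, with the rank of $u$ at least that of $v$. Then $u$ has largest rank in
$An(\{u,v\}\cup bd(u))$, so $u\ci v\mid bd(u)$ by \eqref{top} and
\eqref{faith}. Thus $u-v$ is deleted no later than level $|bd(u)|\le|V|-2$.
\end{proof}

\begin{lemma}\label{l2}
Let $u\ci v\mid S$ and $w\in ad_G(u)$.
\begin{enumerate}
\item[(a)] If $u\nci v\mid S\cup\{w\}$, then $u\to w$ in $G$.
\item[(b)] If $u\to w$ begins a complex of $G$ that ends at $v$, then
$u\nci v\mid S\cup\{w\}$.
\end{enumerate}
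\end{lemma}
\begin{proof}
(a) Otherwise $w\in bd(u)\subseteq An(\{u\})$, so
$M(\{u,v,w\}\cup S)=M(\{u,v\}\cup S)$. Every path from $u$ to $v$ in this graph
meets $S$, hence meets $S\cup\{w\}$, a contradiction.

(b) The whole complex lies in $An(\{w\})$, and both $u$ and $v$ have a child in
the chain component of $w$. So $u-v$ is an edge of $M(\{u,v,w\}\cup S)$.
\end{proof}

\begin{lemma}\label{l3}
Let $K$ be obtained from $G$ by turning some arrows, none of them complex
arrows, into lines. Then $K$ and $G$ have the same pattern.
\end{lemma}
\begin{proof}
Every complex of $G$ is unchanged in $K$. Conversely, let $\pi$ be a complex of
$K$. In $G$ it is an induced path that starts with a forward arrow and ends
with a backward arrow. So some forward arrow on it is followed by a backward
arrow with only lines, if anything, between them. These two arrows bound a
complex of $G$, so they survive in $K$. Since $K$ has only two arrows on $\pi$,
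this complex is $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{l1}, $H^*$ has the skeleton of $G$, and each nonadjacent pair has
a stored set with $u\ci v\mid S_{uv}$. By Lemma~\ref{l2}(a), every arrow placed
in $H^*$ is an arrow of $G$. By Lemma~\ref{l2}(b), every complex arrow of $G$
is placed. Apply Lemma~\ref{l3} with $K=H^*$.
\end{proof}

\section{Proofs of the Remaining Theorems in Section~\ref{stable}}\label{B}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $H_i$ be the graph at the start of level $i$. An edge $u-v$ of $H_i$ is
deleted at this level exactly when the test accepts $u\ci v\mid S$ for some $S$
of size $i$ contained in $ad_{H_i}(u)\setminus\{v\}$ or in
$ad_{H_i}(v)\setminus\{u\}$. So $H_i$ and the test answers determine $H_{i+1}$,
and $H_0$ is the complete graph for every ordering.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The skeleton is correct by Lemma~\ref{l1}. A request implies $q<100$, so every
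requested arrow is an arrow of $G$ by Lemma~\ref{l2}(a). By Lemma~\ref{l3}, it
remains to show that an arrow $u\to w$ is requested whenever it begins a
complex of $G$. Let $v$ be the other end of that complex and put $N=ad_G(u)$.

Let $X$ be the set of vertices, $v$ included, that have a descending path to
$v$ with no vertex in $N$. Then $u\notin X$, and $bd(y)\subseteq X\cup N$ for
every $y\in X$. Choose $x\in X$ of least rank. We show that $(u,x,w)$ requests
$u\to w$.

First, $\mathcal F_{ux}$ is nonempty. If the rank of $u$ is at least that of
$x$, it contains $bd(u)$, as in Lemma~\ref{l1}. Otherwise put
$S=N\cap An(\{u,x\})$, so that $M(\{u,x\}\cup S)=M(\{u,x\})$. By the choice of
$x$, every vertex of $X$ in this graph has largest rank there. By \eqref{top},
its neighbors lie in $X\cup S$. A path from $x$ that avoids $S$ therefore stays
in $X$ and cannot reach $u$. Thus $S\in\mathcal F_{ux}$.

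Second, $q=0$. Take any $S\subseteq N$. The graph $M(\{u,x,w\}\cup S)$ contains
the edge $u-v$, as in Lemma~\ref{l2}(b). Since
$X\subseteq An(\{v\})\subseteq An(\{w\})$, it also contains a path from $v$ to
$x$ within $X$. Together these join $u$ to $x$ while avoiding
$N\supseteq S\cup\{w\}$. Hence $u\nci x\mid S\cup\{w\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
By Theorem~\ref{t2}, $H$ is order independent. The graph $H$ and the test
answers determine all families $\mathcal F_{uv}$ and all percentages $q$, hence
all requests and ambiguity marks. Under the proviso, these determine $H^*$ and
its pattern.
\end{proof}

\end{document}
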